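# Which local posteriors determine a Bayesian classifier?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Azeraf, Monfrini and Pieczynski showed that the Bayesian classifier of a generative model $p(x,y)$ can be computed from the prior and from certain local posteriors, without the law of the observations. Their formula needs one particular family of observation windows, dictated by the chain rule. For every chain graph of observations, we determine all the families of windows, closed under taking subsets, whose posteriors suffice. The criterion is a linear system, and each of its solutions gives a discriminative formula for $p(x|y)$. The earlier formula is a special case, and some of the new ones come from no junction tree. When the system has no solution, no rule of any form recovers the classifier, even for Gaussian models. We deduce that the smallest possible window size is exactly one plus a rooted treewidth. With smaller windows, classifiers built from local posteriors can be arbitrarily close to random guessing while the Bayes error is arbitrarily small.

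## 1 Introduction

A generative model specifies a prior $p(x)$ for hidden variables and a law $p(y|x)$ for observations. When the observations are high-dimensional, it is often easier to learn *local posteriors* $p(x|y_S)$, where the *window* $S$ contains few observations. One would then like to assemble the Bayesian classifier from these alone.

For hidden Markov chains this idea underlies the scaled likelihoods of speech recognition [5], and for Naive Bayes it is developed in [2]. The general result is Proposition 2.1 of Azeraf, Monfrini and Pieczynski [1]. If $p(y_t|x,y_{1:t-1})$ depends only on hidden variables $A_x^t$ and on observations $A_y^t$, then

$$p(x|y)\propto p(x)\prod_t\frac{p(A_x^t|y_t,A_y^t)}{p(A_x^t|A_y^t)}.\tag{1}$$

Later work applies this conversion to Markov models [3], [4]. Formula (1) gives one sufficient family of windows. It does not say which other families suffice, or how small the windows can be.

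Related product formulas are known. Junction trees give exact ones [6], and Kikuchi's counting numbers give approximate ones [7], which have been used in classification [8]. The linear identities between the entropies of a Markov field are governed by the connected sets of its graph [9], [10]. The functions that can be the log-odds of a Markov network classifier are described in [11]. The closest impossibility result we know is due to Babichenko and Garber [12]. For conditionally independent observations, they show that local forecasts cannot be aggregated optimally unless the all-ones vector is a linear combination of the indicators of the windows.

Our contribution is to turn (1) into a necessary and sufficient condition, for dependent observations and any number of hidden variables.

- Proposition 2.1 characterizes the sufficient families of windows and gives a formula for each.
- Proposition 3.1 gives the exact minimal window size.
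- Proposition 5.1 shows that the loss below this size can be total.

The converse statements hold against all rules, whether or not they have product form.

The gain over (1) can be large. Consider an arbitrary prior and the noise model

$$p(y|x)=\frac{g(y_{1:T})}{Z(x)}\prod_{t=1}^T\psi_t(x_t,y_t),\tag{2}$$

with an unknown positive function $g$. In general, the last factor of (1) is conditioned on all $T$ observations. With $x^{(t)}=(x_1,\dots,x_t,0,\dots,0)$, our formula reads

$$p(x|y)\propto\prod_{t=1}^T\frac{p(x^{(t)}|y_t)}{p(x^{(t-1)}|y_t)},\tag{3}$$

and uses one observation per factor.

Section 2 contains the general result, and Section 3 computes the minimal window size. Section 4 treats extensions of Naive Bayes and of hidden Markov models. Section 5 compares error rates below the minimal size, and Section 6 concludes.

## 2 Computing the Posterior Distribution from Local Ones

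The hidden variable is $x=(x_1,\dots,x_T)\in\Lambda^T$, where $\Lambda$ is finite and contains $0$ and $1$. The observation is $y=(y_v)_{v\in V}$, where $V$ is finite and each $y_v$ lies in a $\sigma$-finite measure space $\Omega$. All probabilities and densities are positive, and identities between densities hold almost everywhere. Connected sets of vertices are nonempty.

**Definition 2.1.** *A structure $\mathcal G$ consists of an ordered partition of $V$ into blocks $\tau$, a connected undirected graph on each block, and two sets for each $v\in V$: its observed parents $\mathrm{pa}(v)$, taken in earlier blocks, and its hidden parents $h(v)\subset\{1,\dots,T\}$. Put $A_\tau=\bigcup_{v\in\tau}\mathrm{pa}(v)$ and $B_\tau=\bigcup_{v\in\tau}h(v)$. A model has structure $\mathcal G$ if*

$$p(x,y)=p(x)\prod_\tau p(y_\tau|y_{A_\tau},x_{B_\tau}),\qquad p(y_\tau|y_{A_\tau},x_{B_\tau})=\frac{\prod_D\psi_D}{Z_\tau(y_{A_\tau},x_{B_\tau})}.\tag{4}$$

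*Here $D$ runs over the nonempty cliques of $\tau$, and $\psi_D$ is a positive function of $y_D$ and of the parents, observed or hidden, common to all vertices of $D$.*

This is the usual chain graph factorization [6], with an unrestricted prior. Blocks of size one give the setting of [1], and a single block gives a Markov field. We call a model *Gaussian* if $\Omega=\mathbb R^d$ for some $d$ and $p(y|x)$ is Gaussian with a covariance that does not depend on $x$.

Let $N_\tau=\tau\cup A_\tau$. Let $F_\tau$ be the graph on $N_\tau$ formed by the edges of the block, the edges from each $v\in\tau$ to $\mathrm{pa}(v)$, and all edges inside $A_\tau$. For $i\in B_\tau$, put

$$W_{\tau,i}=A_\tau\cup\{v\in\tau:\ i\in h(v)\}.$$

We write $\chi_C(S)=1$ if $S\cap C\ne\emptyset$, and $\chi_C(S)=0$ otherwise.

**Definition 2.2.** *Let $F$ be a graph on $N$, and $W\subset N$. A counting system for $(F,W)$ is a family of reals $(c_S)_{S\subset N}$ such that*

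$$\sum_S c_S\,\chi_C(S)=1\quad\text{for every connected set }C\text{ meeting }W.\tag{5}$$

A *family of windows* is a nonempty family $\mathcal K$ of subsets of $V$ that is closed under taking subsets. Its local posteriors are the $p(x|y_S)$, $S\in\mathcal K$. They include the prior, and they determine the ratios

$$q^\tau_S(x)=\frac{p(x_{B_\tau}|y_S)}{p(x_{B_\tau})}.$$

**Proposition 2.1.** *For a structure $\mathcal G$ and a family of windows $\mathcal K$, the following are equivalent.*

*(a) For every block $\tau$ and every $i\in B_\tau$, the pair $(F_\tau,W_{\tau,i})$ has a counting system $c^{\tau,i}$ supported on $\mathcal K$.*

*(b) Any two models of structure $\mathcal G$, on the same space and with the same local posteriors, have a common maximum a posteriori (MAP) classifier.*

*(c) Every model of structure $\mathcal G$ has a MAP classifier that depends on $y$ only through the values of the local posteriors at $y$.*

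*The equivalence remains true if (b) and (c) are restricted to Gaussian models. Under (a), we have $A_\tau\in\mathcal K$ whenever $B_\tau\neq\emptyset$, and every model of structure $\mathcal G$ satisfies*

$$p(x|y)\propto p(x)\prod_{\tau:\,B_\tau\ne\emptyset}\left[\frac1{q^\tau_{A_\tau}(x)}\prod_{i\in B_\tau}\ \prod_{S\subset N_\tau}\left(\frac{q_S^\tau(x^{(i)})}{q_S^\tau(x^{(i-1)})}\right)^{c_S^{\tau,i}}\right].\tag{6}$$

*Hence the Bayesian classifier for any loss is computed from the local posteriors alone.*

The proof uses three lemmas. The first is a rooted, pointwise counterpart of the entropy identities of [9].

**Lemma 2.1.** *Let $c$ be a counting system for $(F,W)$. Let $P,P'$ be densities of $y_N$ that factorize over the cliques of $F$, and such that $P/P'$ depends only on $y_W$. Put $r_S=\log[P(y_S)/P'(y_S)]$. Then $r_N=\sum_Sc_Sr_S$.*

**Proof.** The coefficient $c_\emptyset$ affects neither (5) nor the conclusion, so we choose it to make $\sum_Sc_S=1$. For a connected set $C$, let $e(C)$ be the sum of the $c_S$ such that $C$ is a component of $F-S$. If $S$ misses $C$, exactly one component of $F-S$ contains $C$. Thus

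$$1-\sum_Sc_S\chi_C(S)=\sum_{D\supset C,\ D\text{ connected}}e(D).$$

By descending induction on $C$, condition (5) is therefore equivalent to

$$e(C)=0\quad\text{for every connected set }C\text{ meeting }W.\tag{7}$$

Given $y_S$, the components $C$ of $F-S$ are independent under $P$. Hence $P(y_N)/P(y_S)=\prod_CP(y_C|y_{N\setminus C})$, and likewise for $P'$. So $r_N-r_S$ is the sum over these components of

$$\rho_C=\log\frac{P(y_C|y_{N\setminus C})}{P'(y_C|y_{N\setminus C})}.$$

Multiplying by $c_S$ and summing gives $r_N-\sum_Sc_Sr_S=\sum_Ce(C)\rho_C$. If $C$ meets $W$, then $e(C)=0$. Otherwise $P/P'$ does not depend on $y_C$, and $\rho_C=0$. □

For the converse we construct Gaussian models. Fix $\tau$ and $i\in B_\tau$, and drop these indices from $A,N,F,W$.

A *cell* assigns to each $v\in N$ a finite, possibly empty, set of real coordinates $z_v$. It also specifies a number $\delta>0$, a positive definite form $Q(z)=z^\top Kz$ and a vector $\mu$, such that:

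- $K_{uv}=0$ when $u\ne v$ are not adjacent in $F$;
- $\mu_A=0$, and $(K\mu)_v=0$ for $v\notin W$.

Put $Q_A(z_A)=\min_{z_\tau}Q(z)$ and

$$E(z)=Q(z)-Q_A(z_A)+\delta|z_A|^2.\tag{8}$$

This form is positive definite. Let $\Sigma$ be the inverse of its matrix, and $\Sigma_S$ the principal submatrix indexed by the coordinates of $S$. The *profile* of the cell is the set function

$$\Delta(S)=\mu_S^\top\Sigma_S^{-1}\mu_S=\min\{E(z):z_S=\mu_S\},\qquad S\subset N.\tag{9}$$

We denote by $\mathcal D$ the linear span of all profiles. It is finite-dimensional, hence closed.

Finitely many cells, indexed by $j$, and reals $s_j$ define models $p_\theta$, $\theta\in\mathbb R$, as follows. Concatenate the coordinates of the cells at each vertex, and put

$$\Sigma=\bigoplus_j\Sigma_j,\qquad\mu=(\mu_j)_j,\qquad t=(s_j\mu_j)_j.$$

Let $x$ be uniform and $\xi=1_{[x_i=1]}$. Given $x$, let $y_N$ be Gaussian with mean $\theta t+\xi\mu$ and covariance $\Sigma$. Finally, add independent standard Gaussian coordinates so that all $y_v$, $v\in V$, lie in the same $\mathbb R^d$.

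Each $p_\theta$ has structure $\mathcal G$. Indeed, by (8) the observations outside $\tau$ are mutually independent and independent of $x$. In each cell, the conditional density of $y_\tau$ is proportional to $\exp[-Q(y-\theta t-\xi\mu)/2]$. In this exponent, a vertex $v\in\tau$ interacts only with its neighbours in the block, with $\mathrm{pa}(v)$, and with $\xi$ through $\xi\,y_v^\top(K\mu)_v$. The last term vanishes unless $i\in h(v)$.

For $S\subset V$ we have $p_\theta(x|y_S)\propto\exp[\xi\, r^\theta_{S\cap N}(y)]$, where, for $S\subset N$,

$$r^\theta_S(y)=\mu_S^\top\Sigma_S^{-1}\left(y_S-\theta t_S-\tfrac12\mu_S\right).$$

Consequently,

$$r_S^\theta(y)=r_S^0(y-\theta t)=r^0_S(y)-\theta\sum_js_j\Delta_j(S).\tag{10}$$

Thus every element of $\mathcal D$ occurs as a simultaneous shift of the log-odds. It remains to show that $\mathcal D$ is large.

Two sets of vertices *touch* if they intersect or are joined by an edge. A *rooted bramble* is a family of connected sets that pairwise touch and all meet $W$. The set $\tau$ meets $W$ and touches every nonempty subset of $N$, so it can be added to any rooted bramble. The next construction is a Gaussian form of additive secret sharing, with one share copied along each member.

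**Lemma 2.2.** *Let $\mathcal C$ be a rooted bramble containing $\tau$, and let $\eta>0$. There is a cell with $\Delta(N)=1+\eta$, and with $\Delta(S)\le2\eta$ whenever $S$ misses a member of $\mathcal C$. If every member has at most one vertex in $A$, one can also require $1\le\Delta(S)\le1+\eta$ whenever $S$ meets all members.*

**Proof.** Give $v$ one coordinate $z_{C,v}$ for each member $C$ containing it. Let $\mathbf 1_C$ be the vector equal to $1$ on the coordinates $(C,v)$, $v\in C$, and to $0$ elsewhere.

Choose $w_C\in C\cap W$. For each pair $\{C,C'\}$ of distinct members, choose $u\in C$ and $v\in C'$ that are equal or adjacent. For the pairs $\{\tau,C'\}$ take $v=w_{C'}$, which is possible since $\tau$ touches $\{w_{C'}\}$. Define

$$Q_\lambda(z)=(1+\eta)\sum_Cz_{C,w_C}^2+2\sum_{\{C,C'\}}z_{C,u}z_{C',v}+\lambda L(z),$$

$$L(z)=\sum_C\ \sum_{\text{edges }ab\text{ of }F[C]}(z_{C,a}-z_{C,b})^2.$$

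The kernel of $L$ is spanned by the $\mathbf 1_C$, and

$$Q_\lambda\Big(\sum_C\zeta_C\mathbf 1_C\Big)=\Big(\sum_C\zeta_C\Big)^2+\eta\sum_C\zeta_C^2.\tag{11}$$

This is positive definite, and $L\ge0$. By compactness of the unit sphere, $Q_{\lambda_0}$ is positive definite for some $\lambda_0$. Let $\delta$ be its smallest eigenvalue. Take $Q=Q_\lambda$ with $\lambda\ge\lambda_0$, and $\mu=\mathbf 1_\tau$. Then $K$ respects the graph $F$, $\mu_A=0$, and $K\mu$ is supported on the coordinates $(C,w_C)$. So this is a cell, and $\Delta(N)=Q(\mu)=1+\eta$.

Since $Q_A(z_A)\ge\delta|z_A|^2$, we have $E\le Q$. If $S$ misses $C$, the vector $\mathbf 1_\tau-\mathbf 1_C$ agrees with $\mu$ on $S$. Then (9) and (11) give $\Delta(S)\le2\eta$.

Now suppose that each member has at most one vertex in $A$. Every $z_A$ then extends to a vector of $\ker L$ with $\sum_C\zeta_C^2=|z_A|^2$. By (11), $Q_A(z_A)\le\kappa|z_A|^2$ with $\kappa=|\mathcal C|+\eta$. Hence

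$$E(z)\ge\delta|z_A|^2\qquad\text{and}\qquad E(z)\ge Q_{\lambda_0}(z)+(\lambda-\lambda_0)L(z)-\kappa|z_A|^2.$$

Let $S$ meet all members, and let $z^\lambda$ attain the minimum in (9). Then $E(z^\lambda)\le E(\mu)=1+\eta$. The first inequality bounds $z^\lambda_A$, and the second then gives $L(z^\lambda)\to0$ as $\lambda\to\infty$. Each member is connected and contains a vertex of $S$, at which $z^\lambda$ agrees with $\mu$. Therefore $z^\lambda\to\mu$. The second inequality now yields

$$\liminf_{\lambda\to\infty}\Delta(S)\ge Q_{\lambda_0}(\mu)=1+\eta.$$

There are finitely many sets $S$, so a large $\lambda$ works for all of them. □

**Lemma 2.3.** *For every connected set $C$ meeting $W$, we have $\chi_\tau\chi_C\in\mathcal D$.*

**Proof.** Let $\mathcal C$ be a rooted bramble that contains $\tau$ and whose members have at most one vertex in $A$. Letting $\eta\to0$ in Lemma 2.2 shows that $\prod_{C'\in\mathcal C}\chi_{C'}\in\mathcal D$.

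If $C\cap A=\emptyset$, apply this to $\{\tau,C\}$. Otherwise, partition $C$ into connected sets $C_a$, $a\in C\cap A$, with $C_a\cap A=\{a\}$. Such sets are obtained by growing them from the vertices $a$, one vertex at a time. Since $A$ is a clique contained in $W$, any of these sets together with $\tau$ form a rooted bramble of the above kind. Expanding $\chi_C=1-\prod_a(1-\chi_{C_a})$ gives the result. □

**Proof of Proposition 2.1.** Assume (a), and fix a block with $B=B_\tau\ne\emptyset$. If $D\subset W_{\tau,i}$ is a nonempty clique, then (5) applies to all its nonempty subsets. Since $1_{[D\subset S]}=\sum_{\emptyset\ne C\subset D}(-1)^{|C|+1}\chi_C(S)$, we obtain

$$\sum_{S\supset D}c^{\tau,i}_S=1,\qquad\text{and hence}\qquad D\in\mathcal K.\tag{12}$$

In particular $A=A_\tau\in\mathcal K$.

The density $p(y_N|x_B)=p(y_A|x_B)\,p(y_\tau|y_A,x_B)$ factorizes over the cliques of $F_\tau$. Changing $x_i$ modifies only $p(y_A|x_B)$, the normalization $Z_\tau$, and the $\psi_D$ all of whose vertices have $i$ as a parent. These factors depend on $y$ only through $y_{W_{\tau,i}}$.

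By the Bayes rule, $q_S^\tau(x)=p(y_S|x_B)/p(y_S)$. Lemma 2.1 therefore shows that the product over $S$ in (6) equals $q_N^\tau(x^{(i)})/q_N^\tau(x^{(i-1)})$. As in Brook's lemma [13], the product over $i\in B$ telescopes. The bracket in (6) is thus

$$\frac{q_N^\tau(x)}{q_A^\tau(x)\,q^\tau_N(x^{(0)})},$$

which is $p(y_\tau|y_A,x_B)$ times a function of $y$ alone. Blocks without hidden parents contribute to (4) only a function of $y$. This proves (6), and (b) and (c) follow.

Conversely, suppose that (a) fails for $(\tau,i)$. Let $\mathcal K_N$ be the set of windows contained in $N$. The linear system (5) has no solution supported on $\mathcal K_N$. Hence there are reals $a_C$, indexed by the connected sets meeting $W$, such that $\sum_Ca_C=1$ and $\sum_Ca_C\chi_C$ vanishes on $\mathcal K_N$. By Lemma 2.3, we can write

$$\chi_\tau\sum_Ca_C\chi_C=\sum_js_j\Delta_j.$$

This function vanishes on $\mathcal K_N$ and equals $1$ at $N$. Consider the associated Gaussian models $p_\theta$.

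For $S\in\mathcal K$ we have $S\cap N\in\mathcal K_N$. By (10), the local posteriors do not depend on $\theta$, and they are invariant under $y\mapsto y+t$. On the other hand,

$$r_N^1=r_N^0-1,\qquad r_N^0(y+t)=r_N^0(y)+1.$$

Almost everywhere, the $i$th component of a MAP classifier of $p_\theta$ equals $1$ exactly when $r_N^\theta>0$. The function $r^0_N$ is affine and not constant. So the MAP classifiers of $p_0$ and $p_1$ differ on the slab $0<r_N^0<1$, which has positive measure, and (b) fails. Likewise, a MAP classifier of $p_0$ takes different values at $y$ and $y+t$ for almost every $y$ with $-1<r_N^0(y)<0$. So (c) fails. □

**Remark 2.1.** *Suppose that all blocks are singletons $\{v\}$. Then $F_\tau$ is complete and $W_{\tau,i}=N_\tau$. Taking $c_{N_\tau}=1$ and all other coefficients zero turns (6) into (1). Summing over the hidden variables that are not to be estimated gives Proposition 2.1 of [1]. Moreover, (12) supplies its converse: every sufficient family contains $\{v\}\cup\mathrm{pa}(v)$ for each $v$ that has a hidden parent.*

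**Remark 2.2.** *In the form (7), with $\sum_Sc_S=1$, each system has at most $|\mathcal K|$ unknowns and $|\mathcal K||V|+1$ nontrivial equations. Condition (a) can thus be decided, and the exponents in (6) computed, in time polynomial in $|\mathcal K|$, $|V|$ and $T$.*

## 3 The Smallest Size of the Windows

We write $\mathrm{tw}$ for treewidth, with $\mathrm{tw}(\emptyset)=-1$. We use Menger's theorem and two standard facts [17]. Treewidth does not increase under taking minors. Also, two graphs of treewidth less than $k$ that intersect in a common clique have a union of treewidth less than $k$.

Let $F$ be a graph on $N$, and $X\subset N$. The *torso* $F\langle X\rangle$ is the graph on $X$ in which two vertices are adjacent if $F$ joins them by a path with no inner vertex in $X$. If $C$ is connected in $F$, then $C\cap X$ is empty or connected in the torso. If $C$ is a component of $F-X$, its set of neighbours $\partial C$ is a clique of the torso. Put

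$$w(F,W)=1+\min_{W\subset X\subset N}\mathrm{tw}(F\langle X\rangle),\qquad k^*(\mathcal G)=\max_{\tau,\ i\in B_\tau}w(F_\tau,W_{\tau,i}),\tag{13}$$

with $k^*=0$ if there are no hidden parents. This rooted version of treewidth is studied in [16]. Note that $w(F,N)=\mathrm{tw}(F)+1$ and $w(F,W)\le|W|$.

**Proposition 3.1.** *The family of all windows of size at most $k$ satisfies the conditions of Proposition 2.1 if and only if $k\ge k^*(\mathcal G)$.*

We need a rooted form of the duality theorem of Seymour and Thomas [14]. Its proof adapts Mazoit's argument [15].

**Lemma 3.1.** *If $w(F,W)>k\ge0$, there is a rooted bramble such that every set of at most $k$ vertices misses one of its members.*

**Proof.** Call $X$ *thin* if $\mathrm{tw}(F\langle X\rangle)<k$. Sets of size at most $k$ are thin. Consider the families $\mathcal C$ of connected sets meeting $W$ such that:

1. for every thin $X$, some component of $F-X$ belongs to $\mathcal C$;
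2. every connected superset of a member is a member.

No thin set contains $W$, so the family of all connected sets meeting $W$ qualifies. Take a minimal such family $\mathcal C$. It suffices to show that its members pairwise touch.

Suppose that $C_1,C_2\in\mathcal C$ do not touch. We may take both minimal under inclusion in $\mathcal C$. Removing $C_j$ preserves property 2, so it destroys property 1. Hence there is a thin set $X_j$ such that $C_j$ is the only component of $F-X_j$ in $\mathcal C$.

Apply Menger's theorem in $F-(C_1\cup C_2)$. We obtain a set $Z$ meeting all paths from $\partial C_1$ to $\partial C_2$, and disjoint such paths $P_z$, $z\in Z$, with $P_z\cap Z=\{z\}$. Let $U_1$ be the component of $F-Z$ containing $C_1$, and let $U_2=N\setminus(Z\cup U_1)$, which contains $C_2$. The part $P_z^j$ of $P_z$ between $z$ and its end in $\partial C_j$ lies in $U_j\cup\{z\}$. Put

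$$X=Z\cup(X_1\cap U_2)\cup(X_2\cap U_1).$$

A component of $F-X$ lying in $U_2$ is contained in a component of $F-X_1$ other than $C_1$. By property 2, it is not in $\mathcal C$. The same argument applies to the components lying in $U_1$. Thus we reach a contradiction if $X$ is thin.

Let $G_1$ be the subgraph of $F\langle X\rangle$ induced by $Z\cup(X_1\cap U_2)$, with $Z$ completed into a clique. We claim that $G_1$ is a minor of $F\langle X_1\rangle$. Represent $v\in X_1\cap U_2$ by $\{v\}$, and $z\in Z$ by $P_z^1\cap X_1$. These sets are disjoint, nonempty, and connected in $F\langle X_1\rangle$. Those representing $Z$ are pairwise adjacent, since they all meet the clique $\partial C_1$.

Any other edge of $G_1$ comes from a path that starts at some $v\in X_1\cap U_2$ and has its inner vertices in $U_2\setminus X_1$. If the path ends in $U_2$, it gives an edge of $F\langle X_1\rangle$. If it ends at $z\in Z$, continue it along $P^1_z$ to the first vertex of $X_1$, which may be $z$. This gives an edge from $v$ to the set representing $z$, and proves the claim.

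Likewise, the analogous graph $G_2$ on $Z\cup(X_2\cap U_1)$ is a minor of $F\langle X_2\rangle$. Both graphs have treewidth less than $k$, they intersect in the clique $Z$, and their union contains $F\langle X\rangle$. So $X$ is thin. □

**Proof of Proposition 3.1.** Suppose that $k\ge w(F,W)$. Take $X\supset W$ and a tree decomposition of $F\langle X\rangle$ with bags of size at most $k$. Let $c_S$ be the number of nodes whose bag is $S$, minus the number of tree edges whose two bags have intersection $S$.

If $C$ is connected and meets $W$, then $C\cap X$ is connected in the torso. The nodes whose bags meet $C$ therefore form a subtree. Its edges are exactly the tree edges whose intersection of bags meets $C$. A tree has one more node than edges, which gives (5). So (a) holds when $k\ge k^*$.

Suppose now that $k<w(F,W)$ for some $(\tau,i)$, and take the bramble of Lemma 3.1. For $|S|\le k$, exactly one component of $F-S$ contains a member, because members touch. Let $c$ be a counting system supported on these sets, normalized by $\sum_Sc_S=1$. Summing $e(C)$ over the connected sets $C$ that contain a member gives $1$. All these sets meet $W$, which contradicts (7). □

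## 4 Discriminative Classifiers Derived from Models with Dependent Observations

We first extend Naive Bayes. Let $x$ be a single class variable, parent of every observation, and let $p(y|x)$ be a Markov field on a graph $G$. The blocks are the components of $G$. For any counting system for $(G,V)$, Lemma 2.1 gives

$$p(x|y)\propto p(x)^{1-\sum_Sc_S}\prod_Sp(x|y_S)^{c_S}.\tag{14}$$

By Proposition 3.1, the minimal window size is exactly $\mathrm{tw}(G)+1$. On the $n\times n$ grid with $n\ge2$, windows of $n+1$ observations are therefore needed, although every interaction involves at most two observations.

**Remark 4.1.** *For these models, closure under subsets can be dropped. Any family containing $\emptyset$ satisfies (b), or (c), if and only if it supports a counting system for $(G,V)$. Sufficiency is (14). For necessity, each connected set $C$ lies in one block $\tau$, and $\chi_C=\chi_\tau\chi_C$. One then repeats the proof of Proposition 2.1 with cells placed independently in the different blocks. When $G$ has no edges, this is the linear condition found in [12].*

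**Example 4.1.** *Let $G$ be the cycle $1,2,3,4,5$. Then*

$$p(x|y)\propto\frac{p(x|y_{124})\,p(x|y_{234})\,p(x|y_{135})\,p(x|y_{345})}{p(x|y_{24})\,p(x|y_{35})\,p(x|y_{134})}.$$

*Indeed, the exponents sum to one. Removing in turn each window of the numerator leaves the components $\{3\},\{5\},\{1,5\},\{2\},\{4\},\{1,2\}$. The denominator gives the same list, so (7) holds.*

*No junction tree has its cliques inside these windows. Such a tree would give a non-complete chordal supergraph of $G$, which has two non-adjacent simplicial vertices [6]. Each of them would lie in a window together with its two neighbours on the cycle. Only the vertices $3$ and $4$ do so, and they are adjacent.*

Next consider the hidden Markov model with correlated noise (2). It has one complete block, with $h(t)=\{t\}$ and hence $W_{\tau,t}=\{t\}$. The single coefficient $c_{\{t\}}=1$ is a counting system. The prior factors in (6) telescope, which gives (3). Note that the posteriors in (3) concern the whole hidden sequence. Our measure of size counts observations only.

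| Model | Minimal window size |
|---|---|
| Naive Bayes; HMC, HMC2 and HMC+ of [1] | $1$ |
| Pooled MC and Pooled MC2 of [1], $T\ge3$ | $2$ and $3$ |
| Correlated noise (2) | $1$ |
| One class variable, Markov field on $G$ | $\mathrm{tw}(G)+1$ |
| Same, with $G$ connected and the class a parent of $W$ only | $w(G,W)$ |

TABLE 1: Values of $k^*$ for some structures

## 5 Generatively and Discriminatively Constructed Classifiers below the Minimal Size

With windows of size $k^*$, formula (6) attains the Bayes error. One observation fewer can make the local posteriors almost useless.

**Proposition 5.1.** *Let $\Lambda=\{0,1\}$, $0\le k<k^*(\mathcal G)$ and $\varepsilon>0$. There are an index $i$ and $m=\lceil1/\varepsilon\rceil$ Gaussian models of structure $\mathcal G$, with identical posteriors $p(x|y_S)$ for all $|S|\le k$, such that:*

*(i) in each model, the Bayes error for $x_i$ is at most $\varepsilon$;*

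*(ii) every classifier of $x_i$, possibly randomized, has error at least $\frac12-\varepsilon$ in one of the models;*

*(iii) every classifier that depends on $y$ only through the values of these posteriors has error at least $\frac12-\varepsilon$ in each of the models.*

Statement (ii) covers any procedure that sees $y$ and knows the local posteriors as functions. Statement (iii) covers any way of combining their values, even one chosen with full knowledge of the model.

**Proof.** Choose $(\tau,i)$ with $w(F,W)>k$, and let $\mathcal K_N$ be the family of subsets of $N$ of size at most $k$. Fix cells whose profiles $\Delta_1,\dots,\Delta_n$ span $\mathcal D$. By linear algebra, there is a constant $M$ such that every $f\in\mathcal D$ agrees on $\mathcal K_N$ with some $\sum_js_j\Delta_j$ satisfying

$$\max_j|s_j|\le M\max_{\mathcal K_N}|f|.$$

Let $\gamma>0$. Add $\tau$ to the bramble of Lemma 3.1, apply Lemma 2.2 with $\eta=\gamma^2$, and multiply the resulting $\mu$ by $\gamma^{-1/2}$. This gives a cell, numbered $0$, with $\Delta_0(N)\ge1/\gamma$ and $0\le\Delta_0\le2\gamma$ on $\mathcal K_N$. Taking $f=-\Delta_0/\gamma$, we find $|s_j|\le2M$ such that

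$$\Delta_0+\sum_{j=1}^ns_j\gamma\Delta_j=0\quad\text{on }\mathcal K_N.$$

Multiply $\mu_1,\dots,\mu_n$ by $\sqrt\gamma$, so that their profiles become $\gamma\Delta_j$. Put $s_0=1$, and form the models $p_\theta$ from these $n+1$ cells. By (10), the posteriors with $|S|\le k$ do not depend on $\theta$, and they are invariant under $y\mapsto y+t$.

In the norm $\|z\|^2=z^\top\Sigma^{-1}z$, we have

$$\|\mu\|^2\ge\frac1\gamma,\qquad\|\mu-t\|^2\le\gamma(1+2M)^2\sum_{j=1}^n\Delta_j(N).$$

The Bayes error is $\Phi(-\|\mu\|/2)$, where $\Phi$ is the standard normal distribution function. Choose $\gamma$ so small that both this error and $\|\mu-t\|$ are at most $\varepsilon$. This proves (i).

Given a classifier, let $b(\theta)$ be the probability that it answers $1$ under $p_\theta(\cdot\,|x_i=0)$. The laws $p_\theta(y|x_i=1)$ and $p_{\theta+1}(y|x_i=0)$ are Gaussian with the same covariance, and their means differ by $\mu-t$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$. The error under $p_\theta$ is therefore at least

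$$\tfrac12\left[1+b(\theta)-b(\theta+1)-\varepsilon\right].$$

Its average over $\theta=0,\dots,m-1$ is at least $\frac12(1-\frac1m-\varepsilon)\ge\frac12-\varepsilon$, which proves (ii). A classifier as in (iii) is invariant under $y\mapsto y+t$. Then $b(\theta+1)=b(\theta)$, and (iii) follows. □

## 6 Conclusion and Perspectives

For chain graph models, the local posteriors on a family of windows determine the Bayesian classifier exactly when the linear systems (5) can be solved on that family. Whenever any rule recovers the classifier for all models of the structure, the product formula (6) does so. The smallest window size is (13), and below it no worst-case guarantee improves on random guessing.

Two questions remain. Our converse statements use vector observations whose dimension depends on the structure, so smaller windows may suffice over a fixed small alphabet. We have also minimized only the number of observations in each posterior. It would be useful to know the exact trade-off between this number and the number of hidden variables that each posterior must involve.
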